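# The Complexity of Strongly Convex–Concave Saddle Point Problems and the Value of Splitting the Cost Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequality problems defined by a strongly convex–strongly concave saddle function with a Lipschitz continuous gradient. Let $\kappa_v,\kappa_w\ge 8$ be the condition numbers of the two blocks and $\kappa_c>0$ that of their coupling. We prove that, in unrestricted dimension, reducing a scaled Euclidean distance to the solution by a factor $\varepsilon\le 1/64$ takes

$$\Theta\Big(\big[\sqrt{\kappa_v}+\sqrt{\kappa_w}+\kappa_c+(\kappa_v\kappa_w)^{1/4}\sqrt{\kappa_c}\,\big]\log(1/\varepsilon)\Big)$$

gradient evaluations in the worst case. The fourth term is absent from the lower bound of Zhang, Hong and Zhang [ZHZ22], which is therefore not attainable in general. Our lower bound covers randomized algorithms and all local oracles, and our upper bound removes the extra logarithmic factors from that of Wang and Li [WaL20]. It also follows that knowing how to split off a gradient mapping from the cost mapping, an operation examined by Patriksson [Pat97], can lower the deterministic complexity by a power of the condition number.

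**Key Words.** Variational Inequality Problems, Saddle Functions, Oracle Complexity, Operator Splitting, Acceleration

**Mathematics Subject Classification 2020.** Primary: 90C47, 90C60; Secondary: 49J40, 65K15

## 1 Introduction

Let $\Pi:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ be continuously differentiable. For $x=(v,w)$, put

$$F(x)=(\nabla_v\Pi(v,w),\,-\nabla_w\Pi(v,w)),\qquad u(x)=u_1(v)+u_2(w),$$

where $u_1$ and $u_2$ are closed, proper and convex, and may include indicator functions of feasible sets. We study the variational inequality problem

$$0\in F(x^*)+\partial u(x^*).\tag{1.1}$$

Given positive numbers $m_v\le M_v$, $m_w\le M_w$ and $M_c$, we write $\Pi\in\mathcal S$ if, for all $v$ and $w$,

1. $\Pi(\cdot,w)$ and $-\Pi(v,\cdot)$ are strongly convex with *moduli* $m_v$ and $m_w$;
2. their gradients are Lipschitz continuous with *block constants* $M_v$ and $M_w$;
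3. $\nabla_v\Pi(v,\cdot)$ and $\nabla_w\Pi(\cdot,w)$ are Lipschitz continuous with *coupling constant* $M_c$.

Then (1.1) has a unique solution. Set $\kappa_v=M_v/m_v$, $\kappa_w=M_w/m_w$ and $\kappa_c=M_c/\sqrt{m_vm_w}$. We ask how many evaluations of $F$ are needed to approximate this solution.

Patriksson [Pat97, Examples 2.13 and 3.2] observed that a monotone gradient mapping can be transferred between the two terms of (1.1), and asked whether removing it from $F$ is profitable. Measured by the convexity of his merit functions and by his descent estimates, it is not. We take up the question with the number of evaluations as the measure. In this form it is tied to a gap in the complexity theory of saddle point problems.

Zhang, Hong and Zhang [ZHZ22] used quadratic functions to prove a lower bound of order

$$\big[\sqrt{\kappa_v}+\sqrt{\kappa_w}+\kappa_c\big]\log(1/\varepsilon).\tag{1.2}$$

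This rate is attained when $\Pi$ is supplied as a separable function plus a bilinear coupling; see Jin, Sidford and Tian [JST22], who also treat smooth nonlinear couplings. Lee, Ryu and Yun [LRY26] obtain accelerated rates from an Asplund-type decomposition of $F$, again with separate access to its parts.

For general $\Pi\in\mathcal S$, Wang and Li [WaL20] improved on Lin, Jin and Jordan [LJJ20]. After a scaling of the blocks, their upper bound is $\mathcal K\log(1/\varepsilon)$ up to logarithmic factors in the condition numbers, where

$$\mathcal K=\sqrt{\kappa_v}+\sqrt{\kappa_w}+\kappa_c+(\kappa_v\kappa_w)^{1/4}\sqrt{\kappa_c}.\tag{1.3}$$

For quadratic $\Pi$ they reach (1.2) up to a subpolynomial factor. Kovalev and Gasnikov [KoG22] removed the extra logarithms when $M_v=M_w=M_c$, in which case the two bounds agree. To our knowledge, it has remained open whether (1.2) can be attained on all of $\mathcal S$.

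We show that it cannot, and that $\mathcal K\log(1/\varepsilon)$ is the exact order when $\kappa_v,\kappa_w\ge8$, $\varepsilon\le1/64$ and the dimension is unrestricted. For example, if $\kappa_v=\kappa_w=\kappa$ and $\kappa_c=\sqrt\kappa$, the correct factor is $\kappa^{3/4}$, whereas (1.2) gives $\kappa^{1/2}$. General saddle functions are thus polynomially harder than quadratic ones. For deterministic algorithms, the factor $\kappa^{3/4}$ is needed even on problems that have a splitting for which $\kappa^{1/2}$ suffices.

We call $\hat x$ an *$\varepsilon$-solution*, relative to the starting point $x^0$, if its distance to $x^*$ is at most $\varepsilon$ times that of $x^0$ in the norm $(M_v\|v\|^2+M_w\|w\|^2)^{1/2}$. This notion and the three condition numbers are invariant under scalings of the blocks. We therefore assume from now on that

$$M_v=M_w=1,\qquad M_c=\delta.$$

The norm is then Euclidean, and

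$$\mathcal K=\frac1{\sqrt{m_v}}+\frac1{\sqrt{m_w}}+\frac{\delta+\sqrt\delta}{\sqrt{m_vm_w}}.\tag{1.4}$$

Section 2 constructs the hard saddle functions and proves the lower bound. Section 3 gives the matching algorithm.

## 2 A class of hard saddle functions

In this section $u\equiv0$, $x^0=0$ and $m_v,m_w\le1/8$. We write

$$\Pi_0(v,w)=m_v\|v\|^2-m_w\|w\|^2.$$

Lower bounds are usually obtained from functions whose coordinates can only be discovered in sequence ([NeY83, Nes04]). The bilinear function $\sum_i(v_iw_{i+1}-v_{i+1}w_i)$ yields the term $\kappa_c$ in this way. We shall slow its discovery by placing about $\delta^{-1/2}$ auxiliary coordinates between consecutive pairs $(v_i,w_i)$. Auxiliary coordinates have served this purpose in nonconvex minimization ([CDHS21]).

The difficulty is that the bilinear term discloses the next pair at once, bypassing the auxiliary coordinates. The following function conceals the next pair. Near positive, slowly varying sequences it still acts as the bilinear term, up to terms of second order in the differences. No quadratic function can do both.

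**Lemma 2.1** (A concealed coupling). *For $(v,v',w,w')\in\mathbb R^4$, write $d=v-v'$, $e=w-w'$ and $\rho=\sqrt{d^2+e^2}$. There are a function $g\in C^1(\mathbb R^4)$ and a constant $\Gamma\ge1$ with the following properties.*

*(a) $\nabla g$ is $\Gamma$-Lipschitz, and $\nabla g(0)=0$.*

*(b) $g+\frac\Gamma2(d^2-e^2)$ is convex in $(v,v')$ and concave in $(w,w')$.*

*(c) $\partial g/\partial v'=\partial g/\partial w'=0$ whenever $v'=w'=0$.*

*(d) On the open set where $\min\{v',w'\}>11\rho$,*

$$g=vw'-v'w+H(d,e),$$

*where $H\in C^1(\mathbb R^2)$ is positively homogeneous of degree two and $\|\nabla H\|\le\Gamma\rho$.*

**Proof.** Let $h(d,e)=4(e-d)\rho$, and define

$$a=-h_d-e=\frac{4(2d^2-de+e^2)}{\rho}-e,\qquad b=h_e-d=\frac{4(d^2-de+2e^2)}{\rho}-d,$$

with $a=b=0$ at the origin. Subscripts denote partial derivatives in this proof. Since $|de|\le\rho^2/2$, we have $\rho\le a,b\le11\rho$. Both functions are positively homogeneous of degree one and smooth away from the origin. Their gradients are therefore bounded, and their Hessians are $O(1/\rho)$.

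For $r\in\mathbb R$ and $t\ge0$, put

$$\Psi(r,t)=\tfrac12(t-r)_+^2+\tfrac12(-t-r)_+^2,\qquad \Phi(r,t)=\Psi(r,t)-\tfrac12t^2.$$

The function $\Psi$ is jointly convex and has a Lipschitz gradient. The number $-\Phi_t(r,t)$ is the projection of $r$ onto $[-t,t]$. We have

$$|\Phi_t|\le t,\qquad \Phi_t(0,t)=0,\qquad \Phi_r(0,t)=-t,\qquad \Phi(r,t)=-\tfrac12t^2\ \text{ for } r\ge t.\tag{2.1}$$

Define

$$g=vw'-v'w+h(d,e)+\Phi(v',a(d,e))-\Phi(w',b(d,e)).\tag{2.2}$$

We verify the four properties for a sufficiently large $\Gamma$.

(a) Where $\rho>0$, the gradient of $\Phi(r,a(d,e))$ is $(\Phi_r,\Phi_t\nabla a)$. It is locally Lipschitz with a uniform constant, because $|\Phi_t|\le11\rho$ and $\nabla^2a=O(1/\rho)$. It also extends continuously to $\rho=0$. Hence this function is $C^1$ with a Lipschitz gradient, which vanishes at the origin. The same holds for the term containing $b$ and, by homogeneity, for $h$, $a^2$ and $b^2$.

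(b) Fix $(w,w')$ with $e\ne0$, and use $(v',d)$ as variables. Almost everywhere, the Hessian of $\Psi(v',a(d,e))$ is a positive semidefinite matrix plus $\Psi_t\,a_{dd}$ in the $(d,d)$ entry. That entry is bounded, since $|\Psi_t|\le2a$. The term $vw'-v'w$ is linear. The remaining terms, $h-\frac12a^2-\Phi(w',b)$, depend on $d$ alone and have a uniformly Lipschitz derivative. Adding $\frac\Gamma2d^2$ therefore gives a convex function. The case $e=0$ follows by continuity. Concavity is proved in the same way, with the variables $(w',e)$.

(c) At $v'=w'=0$ we have $v=d$ and $w=e$. By (2.1),

$$\partial g/\partial v'=-e-h_d-a=0,\qquad \partial g/\partial w'=d-h_e+b=0.$$

(d) On this set $v'>a$ and $w'>b$, so (2.1) gives the formula with $H=h-\frac12a^2+\frac12b^2$. □

For $z=(v,w)\in\mathbb R^{J+1}\times\mathbb R^{J+1}$, we call $z_j=(v_j,w_j)$, $0\le j\le J$, the *layers* of $z$. The projection $P_k$ sets the layers $j>k$ to zero.

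**Definition 2.2** (Chains and attainable pairs). A *chain* is a convex–concave $C^1$ function $f(z)$, with block constants at most $1/2$ and coupling constant at most $\delta/2$, such that for every $k\ge0$,

$$z_j=0\ \text{ for all } j\ge k\quad\Longrightarrow\quad \frac{\partial f}{\partial z_j}(z)=0\ \text{ for all } j>k.\tag{2.3}$$

Let $q\in[1/4,1)$, and let $\ell\ge1$ be an integer. The pair $(q,\ell)$ is *attainable* if there are an infinite sequence of layers $z^\circ$, with $z^\circ_0\ne0$ and $z^\circ_{j+\ell}=qz^\circ_j$, and chains $f_I$ with $J=I\ell$, such that

$$\|\nabla(f_I+\Pi_0)(z_0^\circ,\dots,z_J^\circ)\|\to0\quad\text{as } I\to\infty.$$

Condition (2.3) is the zero-chain condition of [CDHS21], stated for layers. We shall see that an attainable pair gives a lower bound proportional to $\ell/\log(1/q)$.

**Example 2.3** (The classical chains). Both chains below have $\ell=1$. To each we add a linear function of $z_0$, chosen so that the derivative of $f+\Pi_0$ with respect to $z_0$ vanishes at $z^\circ$. The only nonzero derivative is then in the last layer, and it is $O(q^J)$.

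(a) Following [Nes04], take $f=\frac1{16}\sum_{j<J}(v_j-v_{j+1})^2$ and $z_j^\circ=(q^j,0)$. The interior derivatives vanish if $(1-q)^2/q=16m_v$. Then $q\ge1/4$ and $\log(1/q)\le4\sqrt{m_v}$. There is a corresponding concave chain in $w$.

(b) In the manner of [ZHZ22], take $f=\frac\delta4\sum_{j<J}(v_jw_{j+1}-v_{j+1}w_j)$ and $z_j^\circ=q^j(\sqrt{m_w},\sqrt{m_v})$. The interior derivatives vanish if $q^{-1}-q=8/\kappa_c$. Then $\log(1/q)\le4/\kappa_c$, and $q\ge1/4$ provided that $\kappa_c\ge4$. □

The next chain accounts for the fourth term of (1.3).

**Proposition 2.4** (A slower chain). *Let $\bar m=\max\{m_v,m_w\}$ and $c_0=1/(1200\Gamma^2)$. If $\bar m/c_0\le\delta\le1/4$, then there is an attainable pair with*

$$\frac{\ell}{\log(1/q)}\ge\frac1{40\Gamma}\sqrt{\frac{\delta}{m_vm_w}}.$$

**Proof.** Put $\gamma=\delta/(4\Gamma)$ and $\ell=\lfloor1/(2\sqrt\delta)\rfloor$. Define $q\in(0,1)$ by

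$$q^{-1}-q=\theta:=\frac{5\sqrt{m_vm_w}}{\gamma}=\frac{20\Gamma\sqrt{m_vm_w}}{\delta}.\tag{2.4}$$

Then $1-q\le\theta\le1/60$. The claimed inequality follows from $\log(1/q)\le\theta/2$ and $\ell\ge1/(4\sqrt\delta)$. It remains to prove attainability.

*The function.* Call the layers $i\ell$, $0\le i\le I$, *nodes*, and write $V_i=v_{i\ell}$ and $W_i=w_{i\ell}$. Let $\xi_j=v_j$ at nodes and $\xi_j=\sqrt\ell\,v_j$ elsewhere, and set

$$S(v)=\frac{\delta\ell}8\sum_{j<J}(\xi_j-\xi_{j+1})^2.$$

Then $\|\nabla^2S\|\le\delta\ell^2\le1/4$. By the Cauchy–Schwarz inequality, the quadratic form

$$\tilde S(v)=S(v)-\frac\delta8\sum_{i<I}(V_i-V_{i+1})^2\tag{2.5}$$

is nonnegative, and hence convex. Define

$$f=S(v)-S(w)+\gamma\sum_{i<I}g(V_i,V_{i+1},W_i,W_{i+1})+\frac12\sum_{i\le I}(\nu_vV_i^2-\nu_wW_i^2)+p^Tz_0.\tag{2.6}$$

The parameters $\nu_v\in[0,4m_v]$, $\nu_w\in[0,4m_w]$ and $p\in\mathbb R^2$ will be chosen below.

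Since $\gamma\Gamma/2=\delta/8$, Lemma 2.1(b) and (2.5) show that $f$ is convex–concave. Summing over even and odd $i$ separately shows that the term containing $g$ has a gradient with Lipschitz constant $2\gamma\Gamma=\delta/2$. The coupling constant is thus at most $\delta/2$, and the block constants are at most $1/4+\delta/2+4\bar m\le1/2$.

To verify (2.3), suppose that all layers from $k$ on vanish, and let $j>k$. The quadratic and linear terms have zero derivative with respect to $z_j$. If $j$ is a node, then the copy of $g$ to its left contributes zero by Lemma 2.1(c). The copy to its right, if any, is evaluated at the origin and also contributes zero. Hence $f$ is a chain.

*The sequence $z^\circ$.* Give the nodes the values

$$(V_i,W_i)=q^i(\sqrt{m_w},\sqrt{m_v}).$$

Choose the other $v_j$ to minimize $S(v)+m_v\|v\|^2$, and the other $w_j$ to minimize $S(w)+m_w\|w\|^2$. These values depend linearly on the two neighbouring nodes, so $z^\circ_{j+\ell}=qz^\circ_j$. The derivatives of $f+\Pi_0$ vanish in every layer that is not a node.

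Consider two consecutive nodes with $v$-values $t,t'$. Take the terms of $S$ between them, together with the terms $m_vv_j^2$ of the intermediate layers. By symmetry, the minimum of their sum has the form

$$\alpha(t-t')^2+\beta(t^2+t'^2).$$

Testing with $\xi\equiv1$ gives $0\le2\beta\le m_v$. Testing with $\xi$ decreasing linearly from $1$ to $0$ gives $0\le\alpha+\beta\le\delta/8+m_v$. In particular, $|\alpha|\le\delta$.

Let $\underline m=\min\{m_v,m_w\}$. For the $i$th copy of $g$,

$$11\rho\le11q^i\theta\sqrt{2\bar m}\le220\sqrt2\,\Gamma c_0\,q^i\sqrt{\underline m}<q^{i+1}\sqrt{\underline m}.$$

Thus Lemma 2.1(d) applies. For $0<i<I$, the derivative of $f+\Pi_0$ with respect to $V_i$, divided by $q^i$, is

$$-\gamma\theta\sqrt{m_v}+(2m_v+4\beta+\nu_v)\sqrt{m_w}+E,\tag{2.7}$$

where

$$E=-\frac{(1-q)^2}q\Big[\gamma\,\frac{\partial H}{\partial d}(\sqrt{m_w},\sqrt{m_v})+2\alpha\sqrt{m_w}\Big].$$

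Neither expression depends on $i$ or $I$. Since $(1-q)^2/q\le\theta^2$,

$$|E|\le3\delta\theta^2\sqrt{\bar m}=\frac{1200\Gamma^2m_vm_w\sqrt{\bar m}}{\delta}\le m_v\sqrt{m_w}.$$

The first term of (2.7) equals $-5m_v\sqrt{m_w}$. Hence (2.7) vanishes for

$$\nu_v=3m_v-4\beta-E/\sqrt{m_w}\in[0,4m_v].$$

Likewise, the derivative with respect to $W_i$, divided by $q^i$, is

$$5m_w\sqrt{m_v}-(2m_w+4\beta'+\nu_w)\sqrt{m_v}+E',$$

with $0\le2\beta'\le m_w$ and $|E'|\le m_w\sqrt{m_v}$. It vanishes for some $\nu_w\in[0,4m_w]$.

Finally, choose $p$ to cancel the derivative at node $0$. Only the derivative at node $I$ remains, and it is $O(q^I)$. □

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree in a neighbourhood of $x$. It may, for example, return the value and all derivatives that exist at $x$. Oracles and algorithms are assumed measurable.

We next hide a chain by a random rotation, as in [WoS16]. For this purpose we first make it insensitive to very small layers. A slowly varying cut-off does so with an arbitrarily small loss in the five constants.

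**Proposition 2.5** (From chains to lower bounds). *Let $(q,\ell)$ be attainable and $N\ge0$. There is a dimension $n_1=n_2=D$ with the following property. For every randomized algorithm that makes at most $N$ calls to a local oracle, there is a $\Pi\in\mathcal S$ on which its output satisfies*

$$\|\hat x-x^*\|>\tfrac18q^{N/\ell}\|x^*\|\tag{2.8}$$

*with probability at least $9/10$.*

**Proof.** Let $\zeta$ be the Euclidean norm of the infinite sequence $z^\circ$, and put $\vartheta=q^{\lceil N/\ell\rceil}$. The layers $j\ge N$ of $z^\circ$ have norm at least $\vartheta\zeta$. Fix $f=f_I$, with $I$ so large that $J\ge N$ and

$$\|(z^\circ_N,\dots,z^\circ_J)\|\ge0.9\,\vartheta\zeta,\qquad \|\nabla(f+\Pi_0)(z^\circ_0,\dots,z^\circ_J)\|\le0.1\,\vartheta\zeta\min\{m_v,m_w\}.\tag{2.9}$$

In this proof, $C$ denotes constants that may depend on $f$ and $J$, but not on the quantities $D$, $U$ and $\eta$ introduced next.

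*The modified function.* Let $U$ have orthonormal columns $U_0,\dots,U_J\in\mathbb R^D$. For $x=(v,w)$, set

$$z=(U^Tv,U^Tw),\qquad\langle x\rangle=\sqrt{1+\|x\|^2},\qquad t_j(x)=\|z_j\|^2/\langle x\rangle^2.$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\eta\in(0,1)$, put $\tau=\exp(-2/\eta)$ and

$$\omega(t)=t\,\chi(\log(t/\tau)),\qquad A_k=\sum_{j\ge k}\omega(t_j),\qquad\chi_k=\chi(\eta\log A_k).$$

Thus $\omega(t)=0$ for $t\le\tau/8$ and $\omega(t)=t$ for $t\ge\tau$. Both $\omega'(t)$ and $t\omega''(t)$ are bounded independently of $\tau$. Define

$$\Pi(x)=\Pi_0(x)+f(P_0z)+\sum_{k<J}\chi_k(x)\Delta_k(z),\qquad\Delta_k(z)=f(P_{k+1}z)-f(P_kz).\tag{2.10}$$

We show that $\Pi\in\mathcal S$ for small $\eta$. Let $s_k=\|(z_k,\dots,z_J)\|$. By (2.3), $\Delta_k$ and its gradient vanish where $s_k=0$. Therefore

$$|\Delta_k|\le Cs_k^2,\qquad\|\nabla\Delta_k\|\le Cs_k.\tag{2.11}$$

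The derivatives of $\chi_k$ vanish unless $A_k\ge\tau$. In that case $t_j\le A_k$ for all $j\ge k$, so $s_k^2\le CA_k\langle x\rangle^2$. From $\|\nabla t_j\|\le4\sqrt{t_j}/\langle x\rangle$ and $\|\nabla^2t_j\|\le C/\langle x\rangle^2$ we then obtain

$$\|\nabla A_k\|\le C\sqrt{A_k}/\langle x\rangle,\qquad\|\nabla^2A_k\|\le C/\langle x\rangle^2,$$

and consequently

$$\|\nabla\chi_k\|\le C\eta/s_k,\qquad\|\nabla^2\chi_k\|\le C\eta/s_k^2.\tag{2.12}$$

The gradient of $\Pi$ is locally Lipschitz, and $1\ge\chi_0\ge\dots\ge\chi_{J-1}\ge0$. By the product rule, (2.11) and (2.12), the Hessian of $\Pi-\Pi_0$ is almost everywhere a convex combination of the Hessians of the functions $x\mapsto f(P_kz)$, plus a matrix of norm at most $C\eta$.

Each of these functions is convex–concave, with block constants $1/2$ and coupling constant $\delta/2$. The function $\Pi_0$ contributes $2m_v$ and $2m_w$, both at most $1/4$. If $C\eta\le\min\{m_v,m_w,\delta/2\}$, the Hessian of $\Pi$ therefore satisfies the bounds defining $\mathcal S$ almost everywhere. By mollification, $\Pi\in\mathcal S$.

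Let $x^\circ$ be the image of $(z_0^\circ,\dots,z_J^\circ)$ under $U$ in both blocks. Since $z_J^\circ\ne0$, all $\chi_k$ equal $1$ near $x^\circ$ when $\eta$ is small. Strong monotonicity and (2.9) then give

$$\|x^*-x^\circ\|\le0.1\,\vartheta\zeta,\qquad\|x^*\|\le1.1\,\zeta.\tag{2.13}$$

Fix $\eta$ so small that all this holds and $(J+1)\tau(1+4\zeta^2)<(\vartheta\zeta/4)^2$.

*The information available to the algorithm.* Let $\Pi^k$ be given by (2.10) with the columns $U_j$, $j>k$, replaced by zero. If $t_j(x)<\tau/8$ for all $j\ge k$, then $\Pi$ and $\Pi^k$ agree near $x$.

Fix the random choices of the algorithm, assume that it makes exactly $N$ calls, and draw $U$ uniformly. Consider the auxiliary run in which the query $y^k$, $0\le k<N$, is answered using $\Pi^k$. Let $y^N$ be its output. The point $y^k$ depends only on $U_0,\dots,U_{k-1}$. Given these columns, each $U_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence

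$$\mathbb E\,t_j(y^k)\le\frac1{D-J},\qquad j\ge k.$$

For large $D$, Markov's inequality and a union bound show that, with probability at least $9/10$,

$$t_j(y^k)<\tau/8\quad\text{for all }k\le N\text{ and }j\ge k.\tag{2.14}$$

On this event the auxiliary run coincides, by induction, with the true run.

Suppose that (2.14) holds and $\|\hat x-x^*\|\le\frac12\vartheta\|x^*\|$. By (2.13), $\|\hat x\|\le2\zeta$ and $\|\hat x-x^\circ\|\le0.65\,\vartheta\zeta$. By (2.9), the layers $N,\dots,J$ of $z(\hat x)$ then have norm at least $\vartheta\zeta/4$. This contradicts (2.14) and the choice of $\eta$.

Since $\vartheta\ge\frac14q^{N/\ell}$, the event (2.14) implies (2.8). Averaging over the random choices of the algorithm yields a single $U$ with the required property. □

**Theorem 2.6** (Lower bound). *There is an absolute constant $c>0$ such that the following holds whenever $\kappa_v,\kappa_w\ge8$, $0<\varepsilon\le1/64$ and $N\le c\,\mathcal K\log(1/\varepsilon)$. In sufficiently high dimension, for every randomized algorithm making at most $N$ calls to a local oracle, there is a $\Pi\in\mathcal S$ on which, with $u\equiv0$, it returns an $\varepsilon$-solution with probability at most $1/10$.*

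**Proof.** We claim that some attainable pair satisfies $\ell/\log(1/q)\ge2c\,\mathcal K$. Example 2.3 accounts for the first three terms of (1.3). If $\kappa_c<4$, the third term is at most twice the first.

Proposition 2.4 accounts for the fourth term when $\bar m/c_0\le\delta\le1/4$. If $\delta>1/4$, that term is at most $2\kappa_c$. If $\delta<\bar m/c_0$, it is at most $c_0^{-1/2}\max\{\sqrt{\kappa_v},\sqrt{\kappa_w}\}$. This proves the claim.

For such a pair, $\frac18q^{N/\ell}\ge\frac18\sqrt\varepsilon\ge\varepsilon$, and Proposition 2.5 completes the proof. □

We now return to the splitting of the cost mapping.

**Corollary 2.7** (The value of a splitting). *Let $\kappa\ge c_0^{-2}$, $m_v=m_w=1/\kappa$, $\delta=\kappa^{-1/2}$ and $0<\varepsilon\le1/64$. Consider those $\Pi\in\mathcal S$ that can be written as*

$$\Pi(v,w)=Q_1(v)-Q_2(w)+\Pi_c(v,w),\tag{2.15}$$

*where $Q_1,Q_2$ are quadratic with Hessian eigenvalues in $[1/\kappa,1]$, and $\Pi_c$ is convex–concave with a $2\delta$-Lipschitz gradient. In unrestricted dimension, a deterministic algorithm needs $\Omega(\kappa^{3/4}\log(1/\varepsilon))$ evaluations of $(\Pi,\nabla\Pi)$ to find an $\varepsilon$-solution for all these functions.*

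**Proof.** Proposition 2.4 applies. Take $\Pi(x)=\Pi_0(x)+f(U^Tv,U^Tw)$, with $f$ as in (2.6) and (2.9). Let $\Pi_c$ consist of the linear term and the sum of the terms $\gamma[g+\frac\Gamma2(d^2-e^2)]$. It is convex–concave, and its gradient is $(\delta/2+\delta)$-Lipschitz. By (2.5), the remainder has the form $Q_1(v)-Q_2(w)$ required in (2.15).

Take $D\ge J+2N+3$. After the query $y^k$ is made, choose $U_k$ orthogonal to the earlier columns and to both blocks of $y^0,\dots,y^k$. Later columns will also be orthogonal to these blocks. By (2.3), the answer at $y^k$ therefore depends only on $U_0,\dots,U_k$.

Choose $U_N,\dots,U_J$ orthogonal to both blocks of the output as well. The layers $N,\dots,J$ of the output then vanish, and (2.9) and (2.13) give (2.8). Finally, $\ell/\log(1/q)\ge\kappa^{3/4}/(40\Gamma)$. □

**Remark 2.8** If the three gradients in (2.15) can be evaluated separately, the algorithm of [JST22] needs only $O(\kappa^{1/2}\log(\kappa/\varepsilon))$ evaluations of each. Separating the gradient mapping $(\nabla Q_1,\nabla Q_2)$ from $F$ thus gains a factor of order $\kappa^{1/4}$ when $\varepsilon\le1/\kappa$. This does not conflict with the examples in [Pat97], where both parts are known and only their placement in the merit function varies. □

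## 3 An optimal algorithm for saddle point problems

We now allow general $u_1,u_2$ and all $\kappa_v,\kappa_w\ge1$. One *operation* is an evaluation of $F$, or of the proximal mapping of a positive multiple of $u_1$ or $u_2$. All constants implied by $O(\cdot)$ in this section are absolute.

The algorithm combines known devices:

- best responses under weak coupling [WaL20];
- accumulated regularization [All18, LOZ23];
- hybrid proximal extragradient steps [SoS99, MoS13];
- partial conjugation [KoG22].

We arrange them so that every inner problem needs only a fixed relative accuracy. This is why no extra logarithms appear.

Say that a problem of the form (1.1) has *type* $\sigma>0$ if both moduli are at least $\sigma$, both block constants are at most $2+\sigma$, and the coupling constant is at most $\delta$. Write $T=F+\partial u$, $L=2+\delta$ and

$$\mathcal C(\sigma)=1+\sqrt{L/\sigma}+\sqrt{L\delta}/\sigma.$$

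For such a problem, $T$ is strongly monotone with modulus $\sigma$, and $F$ is $(L+\sigma)$-Lipschitz. Adding $s(\cdot-y)$ to $F$ produces a problem of type $\sigma+s$. To *halve* is to find, from a given point, one that is at most half as far from the solution.

**Lemma 3.1** (From distances to residuals). *Suppose that, for every $s\ge\sigma$, halving takes $O(\mathcal C(s))$ operations on problems of type $s$. Then, for any problem of type $\sigma$ and any point $y$, one can find in $O(\mathcal C(\sigma))$ operations a pair $(x,r)$ with*

$$r\in T(x),\qquad\|r\|\le\tfrac\sigma4\|x-y\|.\tag{3.1}$$

**Proof.** Halve seven times, starting from $y$, and call the result $x^0$. Let $I\ge1$ be the least integer with $2^I\sigma\ge L$. Put $T_0=T$, and for $i=1,\dots,I$ let

$$T_i=T_{i-1}+2^i\sigma(\cdot-x^{i-1}).$$

Obtain $x^i$ from $x^{i-1}$ by halving twice for $T_i$. The total cost is $O(\sum_{i=0}^I\mathcal C(2^i\sigma))=O(\mathcal C(\sigma))$, since $I=O(1+\sqrt{L/\sigma})$.

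Let $\bar x^i$ be the zero of $T_i$, and put $R_i=\|x^i-\bar x^i\|$. The point $\bar x^i$ is the image of $x^{i-1}$ under a resolvent of $T_{i-1}$. Firm nonexpansiveness gives

$$\|\bar x^i-x^{i-1}\|^2+\|\bar x^i-\bar x^{i-1}\|^2\le R_{i-1}^2.\tag{3.2}$$

Hence $R_i\le4^{-i}R_0$.

The single-valued part $F_I$ of $T_I$ is Lipschitz with constant $\Lambda=3\cdot2^I\sigma$. Let $x$ be the proximal point of $u/\Lambda$ at $x^I-F_I(x^I)/\Lambda$. Then $\|x-\bar x^I\|\le2R_I$, and

$$\hat r=F_I(x)-F_I(x^I)+\Lambda(x^I-x)\in T_I(x),\qquad\|\hat r\|\le6\Lambda R_I\le9\sigma R_0.$$

By (3.2),

$$\|x-x^{i-1}\|\le2R_I+\sum_{j=i-1}^{I-1}R_j\le2\cdot4^{1-i}R_0.$$

The vector $r=\hat r-\sum_{i=1}^I2^i\sigma(x-x^{i-1})$ belongs to $T(x)$ and satisfies

$$\|r\|\le17\sigma R_0\le\tfrac\sigma5\|y-x^*\|.$$

Strong monotonicity gives $\|y-x^*\|\le\|y-x\|+\|r\|/\sigma$, and (3.1) follows. □

**Lemma 3.2** (Equal moduli). *For every $\sigma>0$, halving takes $O(\mathcal C(\sigma))$ operations on problems of type $\sigma$.*

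**Proof.** Suppose first that $\sigma\ge8\delta$. For $y=(v,w)$, let $B(y)$ be the pair of minimizers of $\Pi(\cdot,w)+u_1$ and $-\Pi(v,\cdot)+u_2$. The mapping $B$ fixes $x^*$ and has Lipschitz constant $\delta/\sigma\le1/8$.

After $k$ steps, the accelerated proximal gradient method [BeT09] has objective error at most $2M R^2/(k+1)^2$. Here $M$ is the Lipschitz constant of the gradient and $R$ is the initial distance to the minimizer. Apply it to both minimization problems, starting from $y$. By strong convexity, $O(\sqrt{(2+\sigma)/\sigma})$ steps produce $x$ with $\|x-B(y)\|\le\frac14\|y-B(y)\|$. Then

$$\|x-x^*\|\le\big(\tfrac14\cdot\tfrac98+\tfrac18\big)\|y-x^*\|\le\tfrac12\|y-x^*\|.$$

Suppose next that $\sigma<\lambda:=8\delta$. By the first case, Lemma 3.1 applies to $T+\lambda(\cdot-y)$. In $O(\mathcal C(\lambda))=O(\sqrt{L/\delta})$ operations it gives $r\in T(x)$ with

$$\|r+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\|.$$

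Put $y^+=y-r/\lambda$. Then

$$\begin{aligned}\|y-x^*\|^2-\|y^+-x^*\|^2&=\|x-y\|^2-\|x-y^+\|^2+\tfrac2\lambda r^T(x-x^*)\\&\ge\tfrac34\|x-y\|^2+\tfrac{2\sigma}\lambda\|x-x^*\|^2\\&\ge\tfrac{3\sigma}{8\lambda}\|y-x^*\|^2.\end{aligned}$$

Thus $O(\lambda/\sigma)$ such steps halve the distance, at a total cost of $O(\sqrt{L\delta}/\sigma)$. □

To handle unequal moduli we use the following result of Monteiro and Svaiter [MoS13], specialized to a constant step. Let $G$ be closed, proper and convex, with minimizer $x^*$, and let $\mu>0$. Suppose that a subroutine returns, for any $y$, a pair $(\tilde x,s)$ with

$$s\in\partial G(\tilde x),\qquad\|s+\mu(\tilde x-y)\|\le\tfrac23\mu\|\tilde x-y\|.\tag{3.3}$$

Then their accelerated method, started at $x^0$, finds after $k$ calls a point $\tilde x^k$ with

$$G(\tilde x^k)-G(x^*)\le2\mu\|x^0-x^*\|^2/k^2.\tag{3.4}$$

**Theorem 3.3** (Optimal complexity). *There is a deterministic algorithm which, given the five constants and $0<\varepsilon\le1/2$, finds an $\varepsilon$-solution of (1.1) for every $\Pi\in\mathcal S$ in $O(\mathcal K\log(1/\varepsilon))$ operations. For $\kappa_v,\kappa_w\ge8$, $\varepsilon\le1/64$ and unrestricted dimension, this is optimal up to an absolute constant, also among randomized algorithms.*

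**Proof.** Exchanging the blocks and the sign of $\Pi$ if necessary, assume that $\mu:=m_w\ge m_v$. Define

$$G(v,p)=u_1(v)+\sup_{w\in\operatorname{dom}u_2}\Big\{\Pi(v,w)-u_2(w)+\frac\mu2\|w-p\|^2\Big\}.$$

The expression in braces is strongly convex in $(v,p)$ with modulus $m_v$. Hence $G$ is closed and strongly convex with this modulus.

The same expression is concave in $w$. If $(r_v,r_w)\in T(v,w)$ and $p=w-r_w/\mu$, it has the supergradient $-r_w+\mu(w-p)=0$ at $w$. The supremum is then attained at $w$, and

$$(r_v,-r_w)\in\partial G(v,\,w-r_w/\mu).\tag{3.5}$$

Taking $r=0$ shows that $G$ is proper and is minimized at $x^*$.

We implement (3.3) as follows. Given $y=(y_v,y_w)$, the saddle function

$$\Pi(v,w)+\tfrac\mu2\|v-y_v\|^2+\tfrac\mu4\|w-y_w\|^2$$

defines a problem of type $\mu/2$. In $O(\mathcal C(\mu/2))$ operations, Lemmas 3.1 and 3.2 give $x=(v,w)$ and $r\in T(x)$ such that

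$$e=(e_v,e_w):=\big(r_v+\mu(v-y_v),\ r_w-\tfrac\mu2(w-y_w)\big)$$

satisfies $\|e\|\le\frac\mu8\|x-y\|$. Put $\tilde x=(v,w-r_w/\mu)$ and $s=(r_v,-r_w)$. Then

$$s+\mu(\tilde x-y)=(e_v,-2e_w),\qquad\tilde x-y=\big(v-y_v,\ \tfrac12(w-y_w)-e_w/\mu\big).$$

The first vector has norm at most $\frac\mu4\|x-y\|$, and the second has norm at least $\frac38\|x-y\|$. Together with (3.5), this proves (3.3).

By (3.4) and strong convexity, $\lceil4\sqrt{\mu/m_v}\,\rceil$ calls halve the distance to $x^*$. They cost

$$O\Big(\sqrt{\mu/m_v}\;\mathcal C(\mu/2)\Big)=O\left(\sqrt{\frac{2+\delta}{m_v}}+\sqrt{\frac{(2+\delta)\delta}{m_vm_w}}\right)=O(\mathcal K)$$

operations, where we used $m_w\le1$ and (1.4). Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times proves the upper bound. Optimality follows from Theorem 2.6. □

**Remark 3.4** The lower bounds require a dimension that grows with the condition numbers and with $\log(1/\varepsilon)$. They also use the fact that $\mathcal S$ places no bound on the variation of the Hessian. We make no optimality claim in fixed dimension, or under an additional Lipschitz condition on the Hessian. □
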